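# Provably Faster Schrödinger Bridges: A Superpolynomial Separation from All Linear Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Schrödinger bridges (SBs) are used in place of score-based generative models (SGMs) in the hope that a lower transport cost makes the score functions easier to represent. Convergence theory describes how a bridge is reached, but not whether the result is a cheaper model. We prove that it can be cheaper by more than any polynomial factor. Assuming only that one-way functions exist, we construct nearly isotropic data whose bridge to the standard Gaussian is simulated by networks of polynomial size. On the same data, every SGM with a linear forward process needs superpolynomial size, even if its matrix-valued noise schedule is tailored to the data. Assuming one-way permutations, we also prove the opposite separation: on other data the standard SGM is efficient, while the low-noise bridges and the optimal transport map are intractable. Both results hold because transport and diffusion can generate the features of a sample in opposite orders.

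## 1. Introduction

An SGM corrupts the data by a linear stochastic differential equation (SDE) and learns to reverse it (Ho et al., 2020; Song et al., 2021). Accurate scores give an efficient sampler under weak assumptions (Chen et al., 2023a). The cost of the model is thus governed by the size of the networks that the scores require.

The Schrödinger bridge replaces the linear forward process by a nonlinear one that solves an entropic optimal transport problem (De Bortoli et al., 2021; Chen et al., 2022). It is harder to train, and the extra effort is usually justified by the efficiency of the resulting transport. Chen et al. (2023b) analyze iterative proportional fitting (IPF) with approximate projections, with the stated aim of understanding when SB is faster than SGMs. They also ask whether a lower transport cost helps score estimation, and give experimental evidence that it does.

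Counting sampling steps cannot settle this question. At low noise the bridge approaches a transport map, which takes one step but might need an enormous network. A comparison with a single SGM is also unconvincing, since whitening the data or changing the schedule might remove the gap. We therefore count the total computation of a sampler, and we compare the bridge with all linear forward processes at once. The contributions are the following.

- We prove what is, to our knowledge, the first superpolynomial advantage of SB over SGMs (Theorem 1). For every Boolean function $F$ we construct data whose bridge can be simulated by *evaluating* $F$. Simulating any linear diffusion on the same data, even with total variation error close to one, requires *inverting* $F$.
- We prove that minimizing the transport cost can also cause a superpolynomial loss (Theorem 2). Neither model class is uniformly cheaper.
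- We show that a bridge can have small networks even though the first IPF step towards it has none (Corollary 1).

## 2. Related Work

**Schrödinger Bridge.** Léonard (2014) and Nutz (2022) give the basic theory. Convergence rates are known for exact IPF (Chiarini et al., 2024) and for approximate IPF (Chen et al., 2023b). Pooladian & Niles-Weed (2024) and Belomestny et al. (2026) give statistical guarantees. Gains in sampling efficiency over SGMs are reported empirically, for example by Shin et al. (2026). Lavenant & Santambrogio (2022) show that the diffusion flow differs from optimal transport. These results do not compare the computation that the two models require.

**Hardness of Diffusion Models.** Song (2024) and Chewi et al. (2025) prove that scores can be hard to learn from samples. Ghio et al. (2024) and Montanari & Vu (2025) relate intractable denoisers to conjectured information-computation gaps. The latter work is closest to our lower bound, since its distributions are easy to sample. Montanari (2023) stresses that the choice of observation process affects the difficulty of denoising. Our lower bound holds for every linear process simultaneously, on data for which the bridge is provably efficient.

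Two ingredients of the construction come from earlier work. Gupta et al. (2024) store the output of a one-way function in two interleaved grids to prove that posterior sampling is hard. The dependence of computational cost on the order of generation is familiar for autoregressive models (Papadopoulos et al., 2024). The new steps are to show that the bridge can reverse the order imposed by diffusion, and that no linear schedule can imitate this reversal.

## 3. Preliminaries

### 3.1 SGMs with Linear Forward Processes

Consider an SDE $\mathrm dx_t=A_tx_t\,\mathrm dt+G_t\,\mathrm dw_t$ with continuous matrix coefficients and invertible $G_t$, started from an invertible linear image of the data $X\sim\mu$. A deterministic linear change of variables puts it in the form

$$Z_t=X+N_t .\tag{1}$$

Here $N$ is independent of $X$ and has independent centered Gaussian increments. Its covariance $\Sigma_t$ is continuous, starts at $0$, and increases strictly in the positive definite order. We call any such path $(\Sigma_t)$ a *schedule*, and (1) a *linear diffusion*.

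The variance-exploding and variance-preserving SDEs are time changes of $\Sigma_t=tI$. General schedules include whitening, blurring diffusions (Hoogeboom & Salimans, 2023), and schedules that reveal coordinates one at a time in an arbitrary basis.

For $u<t$, the law of $Z_u$ given $Z_t=z$ and $X=x$ is

$$\mathsf B_{u,t}(z,x)=\mathcal N\big(x+\Sigma_u\Sigma_t^{-1}(z-x),\ \Sigma_u-\Sigma_u\Sigma_t^{-1}\Sigma_u\big).\tag{2}$$

The score of $Z_t$ is $\Sigma_t^{-1}(D(t,z)-z)$, where $D(t,z)=\mathbb E[X\mid Z_t=z]$ is the *denoiser*.

### 3.2 Schrödinger Bridge Problem

Let $\gamma_d=\mathcal N(0,I_d)$ be the prior, and write $\gamma=\gamma_1$. Let $\mathbb Q$ be Brownian motion on $[0,T]$ started from $\mu$. The bridge $\mathbb P_\star$ minimizes $\mathrm{KL}(\mathbb P|\mathbb Q)$ among path measures with $Z_0\sim\mu$ and $Z_T\sim\gamma_d$. It is obtained by drawing $(X,Y)$ from the solution $\pi_\star$ of

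$$\max_{\pi\in\Pi(\mu,\gamma_d)}\ \mathbb E_\pi\langle X,Y\rangle-T\,\mathrm{KL}(\pi|\mu\otimes\gamma_d)\tag{3}$$

and joining $X$ to $Y$ by a Brownian bridge. Here $\Pi$ denotes the set of couplings. The process is Markov, and (2) holds for it with $\Sigma_t=tI$. At $T=0$, problem (3) is optimal transport.

### 3.3 The Cost of a Sampler

Both models generate data by the ancestral rule of Ho et al. (2020), so their costs can be measured in the same way.

**Definition 1.** A *sampler* for a schedule consists of times $0<t_0<\dots<t_J$, an initial law for $Z_{t_J}$, and Boolean circuits $C_1,\dots,C_J$. For $k=J,\dots,1$ it computes

$$\hat x_k=C_k(Z_{t_k},\dots,Z_{t_J}),\qquad Z_{t_{k-1}}\sim \mathsf B_{t_{k-1},t_k}(Z_{t_k},\hat x_k).$$

It has *size* at most $s$ if:

- $J$ and the total number of gates are at most $s$;
- the circuits read and write fixed-point numbers with at most $s$ bits on each side of the point;
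- the eigenvalues of $\Sigma_{t_0}$, $\Sigma_{t_J}$ and all $\Sigma_{t_k}-\Sigma_{t_{k-1}}$ lie in $[2^{-s},2^s]$.

It is *Markov* if $C_k$ reads only $Z_{t_k}$. Its *error* for a target process is the total variation (TV) distance between the two laws of $(Z_{t_0},\dots,Z_{t_J})$.

*Remark:* Circuits simulate finite-precision neural networks with polynomial overhead. Likelihood training minimizes the KL divergence between the same two laws, so a well-trained model has small error in this sense.

## 4. Provably Faster Schrödinger Bridge

### 4.1 From Transport Cost to the Order of Generation

The following heuristic motivates the construction. Suppose the two values of a binary feature are a distance $\alpha$ apart in data space. A reverse diffusion decides the feature near time $\alpha^2$, so it generates features in decreasing order of $\alpha$.

Suppose also that transport sends the two values to regions of the prior a distance $\beta$ apart. Exchanging them changes the objective (3) by about $\alpha\beta$. If $\alpha\beta\gg T$, the prior sample already determines the feature. If $\alpha\beta\ll T$, the feature is decided later, by the noise.

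We use two kinds of features. *Seed* features have a very small $\alpha$ and a large $\beta$. *Output* features have a larger $\alpha$ and a much smaller $\beta$. The bridge then generates the seed first, whereas a diffusion generates the output first.

### 4.2 The Data Distribution

Fix $F:\{\pm1\}^n\to\{\pm1\}^n$ and set

$$d=n^{55},\quad K=n^{21},\quad \eta=\frac1{4K},\quad a=n^{-27},\quad p=\frac nd,\quad c_j=n+3j .$$

The exponents are not optimized.

Give the $d$ coordinates independent labels. For each $j\le n$, each of the three labels $(j,+)$, $(j,-)$ and $\mathrm{out}_j$ has probability $p$. The remaining probability goes to the label "background". The *seed* $\sigma\in\{\pm1\}^n$ has as its $j$-th entry the product of the signs of all labels $(j,\pm)$ that occur, counted with multiplicity. An empty product equals $1$.

Independently, draw $G\sim\gamma_d$ and independent uniform variables $U_i\in\{0,\dots,K-1\}$. For $w\in\{-1,0,1\}^n$ define

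$$X[w]_i=\begin{cases}G_i&\text{background},\\ c_j+2\pm a&\text{label }(j,\pm),\\ c_j+U_i/K+\eta w_j&\text{label }\mathrm{out}_j.\end{cases}\tag{4}$$

The data distribution $\mu_F$ is the law of $X=X[F(\sigma)]$.

A sample is a white-noise series with about $3n^2$ spikes, and its coordinates are exchangeable. For $\Delta=X-G$, bounding the operator norm by a row sum gives $\|\mathbb E\Delta\Delta^\top\|\le\mathbb E\|\Delta\|_1^2/d=O(n^6/d)$. Hence $\|\mathrm{Cov}(X)-I\|\to0$.

### 4.3 Separation Analysis

The question can now be stated precisely.

> *Can the bridge be simulated efficiently on data for which no linear diffusion can?*

A circuit *inverts $F$ with probability $\delta$* if, given $F(\sigma)$ for uniform $\sigma$, it returns a preimage with probability $\delta$.

**Assumption 1 (One-way function).** The functions $F=F_n$ have circuits of polynomial size, and every family of polynomial-size circuits inverts them with probability $n^{-\omega(1)}$.

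*Remark:* An assumption of this kind is unavoidable for efficiently samplable data. If one-way functions do not exist, even for infinitely many lengths, then efficient samplers can be inverted in distribution (Impagliazzo & Luby, 1989). Denoisers can then be computed by averaging.

The upper bound compares $\mathbb P_\star$ with a process whose forward drift is one scalar function applied to each coordinate (Proposition 1). Under that drift, each coordinate stays in a lane that identifies its label (Lemma 3). A network can therefore read $\sigma$ at every time and evaluate $F$.

For the lower bound, every schedule has a time at which half of the coordinates are resolved at a precision between $a$ and $\eta$. At that time the state determines $F(\sigma)$ (Lemma 4). The Gaussian background makes it possible to simulate that state from $F(\sigma)$ alone (Lemma 5). Running a sampler from the simulated state then produces a preimage.

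**Theorem 1 (The bridge beats every linear diffusion).** *Let $n$ be large, and let $F$ have a circuit with $|F|$ gates.*

*(i) The bridge between $\mu_F$ and $\gamma_d$ with horizon $T=n^{-34}$ has a Markov sampler of size $\mathrm{poly}(d,|F|)$ and error at most $1/n$. It starts from $\gamma_d$ at time $T$ and stops at $t_0=n^{-58}$.*

*(ii) Take any linear diffusion of $\mu_F$, and any sampler of size $s$ with any initial law, such that*

$$\Sigma_{t_0}\preceq n^{-58}I,\qquad \Sigma_{t_J}\succeq n^{-47}I.$$

*If its error is at most $1-1/n$, then a circuit of size $\mathrm{poly}(s,d)$ inverts $F$ with probability at least $n^{-4}$.*

*Under Assumption 1, the sampler in (i) has size $d^{O(1)}$, and every sampler in (ii) with error at most $1-1/n$ has size $d^{\omega(1)}$.*

The proof is in Appendices B and C. The first condition in (ii) asks the SGM to reach the same final noise level as the bridge. The second is much weaker than starting near a Gaussian prior. The schedule may depend on $F$, and the networks may read the whole past trajectory. If $F$ is subexponentially hard to invert, the lower bound becomes $\exp(d^{\Omega(1)})$.

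### 4.4 The Opposite Separation

Exchanging the roles of the two kinds of features reverses the conclusion. Let $F$ be a permutation of $\{\pm1\}^n$. Let $W\in\{\pm1\}^n$ and $U\in\{0,\dots,K-1\}^n$ be independent and uniform, and let $\tilde\mu_F$ be the law of

$$X=(X',X'')=\big(aF(W),\ U/K+\eta W\big)\in\mathbb R^{2n}.\tag{5}$$

**Theorem 2 (A lower transport cost can hurt).** *Let $n$ be large.*

*(i) For $\Sigma_t=tI$ and any inverse polynomial $t_0\le n^{-58}$, the diffusion of $\tilde\mu_F$ has a Markov sampler of size $\mathrm{poly}(n,|F|)$ and error at most $1/n$. It starts from $\mathcal N(0,n^6I)$ at time $n^6$.*

*(ii) Let $0<T\le n^{-34}$ and $t_0\le n^{-24}T$. Suppose the bridge between $\tilde\mu_F$ and $\gamma_{2n}$ has a sampler of size $s$ and error at most $1-1/n$, started from $\gamma_{2n}$ at time $T$. Then a circuit of size $\mathrm{poly}(s,n)$ inverts $F$ with probability at least $1/(2n)$.*

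*(iii) The same conclusion holds if a circuit of size $s$ computes the optimal transport map from $\gamma_{2n}$ to $\tilde\mu_F$ with $\ell_\infty$ error below $\eta$, on a set of probability at least $1/n$.*

The proof is in Appendix D. Both theorems use $F$ only as a black box. A random permutation is one-way against oracle circuits of size $2^{\Omega(n)}$ (Gennaro & Trevisan, 2000), so both separations are unconditional in that oracle model.

## 5. Consequences for Likelihood Training and Imputation

### 5.1 Likelihood Training

Let $\Sigma_t=tI$, and let $p_t$ be the density of $Z_t$ in (1) with $X\sim\mu_F$. For denoisers $\hat x_t$, the likelihood-weighted score error is

$$\mathcal L=\frac12\int_{n^{-58}}^{n^{-34}}\mathbb E\Big\|\frac{\hat x_t(Z_t)-Z_t}{t}-\nabla\log p_t(Z_t)\Big\|^2\mathrm dt .$$

**Corollary 1.** *Under Assumption 1, every measurable family of circuits $\hat x_t$ with a common polynomial size bound has $\mathcal L\ge\frac12\log n$ for large $n$.*

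Minimizing $\mathcal L$ is also the first step of IPF for the bridge in Theorem 1. Small networks cannot perform that step accurately, although they can simulate the limit of the iteration. An analysis that requires an accurate drift at every iteration therefore misses this advantage of the bridge.

### 5.2 Conditional Models for Imputation

The separation carries over to conditional diffusions (Tashiro et al., 2021) and conditional bridges (Chen et al., 2023b). Suppose the observed entries describe a circuit for $F$ and the missing entries have law $\mu_F$. The sampler in Theorem 1(i) depends on $F$ only through calls to it. One conditional network of polynomial size thus serves all observations, while Theorem 1(ii) applies to each of them.

## 6. Conclusion

Optimizing the transport cost can reduce the size of a generative model by a superpolynomial factor, relative to every linear forward process. It can also increase the size by such a factor.

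The examples are designed distributions, and the bridges have polynomially small noise. The lower bounds concern samplers that follow their forward process, which is what score matching trains them to do. They do not concern the final marginal alone, because the data are easy to sample directly. The upper bound shows that small networks exist. Whether practical SB training finds them is open.

---

# Supplementary Material

Appendix A recalls the structure of the bridge. Appendices B and C prove the two parts of Theorem 1, and Appendix D proves Theorem 2. Appendix E contains the discretization and precision lemmas.

## A. Preliminaries

**Notations.** Constants in $O(\cdot)$ are absolute. A quantity is *negligible* if it is at most $e^{-cn}$ for some $c>0$ and all large $n$. A union bound over polynomially many events preserves this property. We use

$$\kappa=n^{-24},\qquad r=n^{-6},\qquad\text{so that}\qquad a=\kappa n^{-3},\quad \eta=\kappa n^3/4 .$$

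**Lemma 1 (Nutz, 2022, Theorem 4.2; Léonard, 2014).** *Let $\mu$ have a finite second moment and let $T>0$. Problem (3) has a unique solution. Its density with respect to $\mu\otimes\gamma_d$ has the form*

$$\exp\big(\langle x,y\rangle/T-\varphi(x)-\psi(y)\big),\qquad \varphi\in L^1(\mu),\ \psi\in L^1(\gamma_d).\tag{6}$$

*Every mixture of Brownian bridges whose endpoint law has the form (6) is Markov.*

Let $\pi'$ be any probability measure of the form (6). On $\Pi(\mu,\gamma_d)$, the objective in (3) equals a constant minus $T\,\mathrm{KL}(\pi|\pi')$. Consequently,

$$\mathrm{KL}(\pi_\star|\pi')\le\mathrm{KL}(\pi|\pi')\qquad\text{for all }\pi\in\Pi(\mu,\gamma_d).\tag{7}$$

## B. Analysis of the Bridge

In this appendix $T=n^{-34}$, so $ar/T=n$. The vector $X^\circ=X[0]$ has independent coordinates with a common law $\mu^\circ$, which does not depend on $F$. Let $\varphi,\psi$ be the potentials of the one-dimensional problem (3) for $(\mu^\circ,\gamma)$.

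The formula $\varphi(x)=\log\int e^{xy/T-\psi(y)}\gamma(\mathrm dy)$ defines a convex function. It is finite almost everywhere, because $\mu^\circ$ has a Gaussian component. It is therefore finite and smooth everywhere. For every $x\in\mathbb R$ put

$$\mathsf k_x(\mathrm dy)=e^{xy/T-\varphi(x)-\psi(y)}\gamma(\mathrm dy),\qquad M(x)=\int y\,\mathsf k_x(\mathrm dy).$$

This exponential family is stochastically increasing in $x$, and

$$\mathrm{KL}(\mathsf k_x|\mathsf k_{x'})+\mathrm{KL}(\mathsf k_{x'}|\mathsf k_x)=(x'-x)\big(M(x')-M(x)\big)/T.\tag{8}$$

Let $\mathcal O$ be the set of the $nK$ points $c_j+u/K$ with $j\le n$ and $0\le u<K$. Each has $\mu^\circ$-mass $p/K$. The first lemma says that the output bits have almost no effect on the prior sample.

**Lemma 2.** *For $x\in[n,c_n+2+a]$ and $u>0$ we have $\mathsf k_x(|y|>u)\le d\,\gamma(|y|>u)$. Moreover,*

$$\theta:=\frac pK\sum_{x\in\mathcal O}\max_\pm\mathrm{KL}(\mathsf k_x|\mathsf k_{x\pm\eta})=O\Big(\frac{n^{-6}}d\Big),\qquad \frac pK\sum_{x\in\mathcal O}\max_\pm\mathrm{TV}(\mathsf k_x,\mathsf k_{x\pm\eta})=O\Big(\frac{n^{-2}}d\Big).$$

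*Proof.* We have $\int\mathsf k_x\,\mu^\circ(\mathrm dx)=\gamma$. The atom at $c_n+2+a$ has mass $p$, so its kernel is at most $\gamma/p$ as a measure. The $\mu^\circ$-average of $\mathsf k_x$ over $x\le n$ is at most $2\gamma$. For $x$ in the stated interval, $\mathsf k_x$ lies stochastically between these two laws. This proves the tail bound, and hence $|M|=O(\sqrt{\log d})$ on that interval.

The intervals $[x-\eta,x+\eta]$, $x\in\mathcal O$, are disjoint and $M$ is nondecreasing. By (8),

$$\theta\le\frac{p\eta}{KT}\sum_{x\in\mathcal O}\big(M(x+\eta)-M(x-\eta)\big)=O\Big(\frac{p\eta\sqrt{\log d}}{KT}\Big)=O\Big(\frac{n^{-7}\sqrt{\log d}}d\Big).$$

The total mass of $\mathcal O$ is $np=n^2/d$. By the Pinsker and Cauchy–Schwarz inequalities, the second sum is at most $\sqrt{np\,\theta/2}$. ∎

Define a path measure $\mathbb P'$ as follows. Draw $X\sim\mu_F$, draw $Y_i\sim\mathsf k_{X_i}$ independently, and join $X$ to $Y$ by a Brownian bridge. Let $\pi'$ be its endpoint law.

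**Proposition 1.** $\mathrm{TV}(\mathbb P_\star,\mathbb P')=O(n^{-3})$.

*Proof.* Almost surely $X^\circ$ is a function of $X$. Let $\pi^\circ$ be the law of $(X,Y)$ when $Y_i$ is drawn from $\mathsf k_{X_i^\circ}$ instead. The $X_i^\circ$ are independent with law $\mu^\circ$, so $\pi^\circ\in\Pi(\mu_F,\gamma_d)$. The law $\pi'$ has the form (6). By (7) and Lemma 2,

$$\mathrm{KL}(\pi_\star|\pi')\le\mathrm{KL}(\pi^\circ|\pi')=\sum_i\mathbb E\,\mathrm{KL}(\mathsf k_{X_i^\circ}|\mathsf k_{X_i})\le d\,\theta=O(n^{-6}).$$

The two path measures have the same bridges, so Pinsker's inequality gives the claim. ∎

For $b\in\{+,-\}$, let $\mathbb P^b$ be the law of the following labelled scalar process. Draw one coordinate of (4) with $w=(b,\dots,b)$ and call it $x$. Draw $y\sim\mathsf k_x$, and join $x$ to $y$ by a Brownian bridge. The path is Markov by Lemma 1. By Lemma 2, its terminal law is within $O(n^{-2}/d)$ of $\gamma$ in TV.

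Call the $3n$ points $c_j-\frac12$, $c_j+\frac32$, $c_j+2$ the *cuts*. They divide the line into one interval per label, with the leftmost interval assigned to the background. Every spike value in (4) is at distance at least $a$ from every cut.

For a cut $\bar x$, define $\bar y$ by $\gamma(\bar y,\infty)=\mu^\circ(\bar x,\infty)$. The segments $t\mapsto(1-t/T)\bar x+(t/T)\bar y$ do not cross. They divide $[0,T]\times\mathbb R$ into *lanes*, again one per label.

**Lemma 3.** *Under $\mathbb P^b$, except with probability $O(n^{-2}/d)$, the path stays in the lane of its label, at distance at least $a/2$ from the boundary at each time.*

*Proof.* Let $\varpi$ be the one-dimensional coupling $\mu^\circ(\mathrm dx)\mathsf k_x(\mathrm dy)$, with density $f$ relative to $\mu^\circ\otimes\gamma$. Fix a cut $\bar x$.

Since $\gamma(\bar y,\infty)\in[p,4np]$, we have $2\le\bar y\le\sqrt{2\log d}$. By Mills' ratio, the Gaussian density on $[\bar y-r,\bar y+r]$ is $O(np\sqrt{\log d})$. Only the Gaussian tail of $\mu^\circ$ meets $(\bar x-a,\bar x+a)$. Hence

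$$\beta:=\gamma[\bar y-r,\bar y+r]+\mu^\circ(\bar x-a,\bar x+a)=O(n^{-3}/d).$$

By the choice of $\bar y$, the quadrants $\{x>\bar x,\,y<\bar y\}$ and $\{x<\bar x,\,y>\bar y\}$ have the same $\varpi$-mass $\omega$. Each of their subsets

$$R_1=\{x\ge\bar x+a,\ y\le\bar y-r\},\qquad R_2=\{x\le\bar x-a,\ y\ge\bar y+r\}$$

has mass at least $\omega-\beta$. We use the exchange argument of Bernton et al. (2022). For $(x,y)\in R_1$ and $(x',y')\in R_2$,

$$f(x,y)f(x',y')=e^{(x-x')(y-y')/T}f(x,y')f(x',y)\le e^{-4n}f(x,y')f(x',y).$$

Integration gives $\varpi(R_1)\varpi(R_2)\le e^{-4n}$, so $\omega\le\beta+e^{-2n}$.

Sum over the $3n$ cuts. Outside an event of probability $O(n^{-2}/d)$, the point $x$ lies in the interval of its label. Also, for every cut, $x-\bar x$ and $y-\bar y$ have the same sign, with $|x-\bar x|\ge a$ and $|y-\bar y|\ge r$. Shifting an output value by $b\eta$ preserves these properties. By Lemma 2, the corresponding change of kernel costs $O(n^{-2}/d)$ in TV.

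A Brownian bridge from $u>0$ to $v>0$ in time $T$ hits zero with probability $e^{-2uv/T}$. The path therefore keeps at least half of the linearly interpolated margin, except with probability $e^{-ar/(2T)}=e^{-n/2}$ per cut. This half margin is at least $a/2$. ∎

### B.1 Proof of Theorem 1(i)

The tail bound in Lemma 2 gives the moment conditions of Lemma 7 for $\mathbb P^+$ and $\mathbb P^-$. That lemma provides scalar Markov samplers of polynomial size, on a common grid from $T$ down to $n^{-58}$. Start them from $\gamma$ and call their laws $\hat{\mathbb P}^\pm$. On the grid,

$$\mathrm{TV}(\mathbb P^b,\hat{\mathbb P}^b)=O(n^{-2}/d).\tag{9}$$

The $d$-dimensional sampler $\hat{\mathbb P}$ starts from $\gamma_d$. At each step it does the following.

1. It reads a label $\ell_i$ from the lane of each current coordinate, using $n$ fractional bits.
2. It computes the seed $\sigma$ of $\ell=(\ell_i)$, and $w=F(\sigma)$.
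3. It sets $b_i(\ell)=w_j$ if $\ell_i=\mathrm{out}_j$, and $b_i(\ell)=+$ otherwise.
4. It applies the scalar denoiser of $\hat{\mathbb P}^{b_i(\ell)}$ to coordinate $i$.

This sampler is Markov and has size $\mathrm{poly}(d,|F|)$.

For a label $\lambda$ of probability $p_\lambda$, let $\mathcal G_\lambda$ be the set of scalar grid paths that stay in lane $\lambda$ with margin $a/2$. Let $R_\lambda^b$ be the minimum of the two measures

$$\mathbb P^b(\,\cdot\cap\mathcal G_\lambda,\ \text{label}=\lambda)\qquad\text{and}\qquad\hat{\mathbb P}^b(\,\cdot\cap\mathcal G_\lambda).$$

Write its mass as $p_\lambda-e^b_\lambda$. The sets $\mathcal G_\lambda$ are disjoint, so Lemma 3 and (9) give $\sum_\lambda e_\lambda^b=O(n^{-2}/d)$.

On $\prod_i\mathcal G_{\ell_i}$ the sampler reads $\ell$ at every step, so its law there equals $\bigotimes_i\hat{\mathbb P}^{b_i(\ell)}$. Under $\mathbb P'$, given the labels $\ell$, the coordinates are independent, and coordinate $i$ follows $\mathbb P^{b_i(\ell)}$ conditioned on its label. Both $\hat{\mathbb P}$ and $\mathbb P'$ therefore dominate $\sum_\ell\bigotimes_iR^{b_i(\ell)}_{\ell_i}$. The mass of this measure is at least

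$$\Big(\sum_\lambda\big(p_\lambda-\max_b e^b_\lambda\big)\Big)^d=\big(1-O(n^{-2}/d)\big)^d=1-O(n^{-2}).$$

With Proposition 1, the error for $\mathbb P_\star$ is $O(n^{-2})\le1/n$. ∎

## C. Analysis of Linear Diffusions

Let $V(t)=\Sigma_t(I+\Sigma_t)^{-1}$. This is the conditional covariance of $G$ given $G+N_t$, and $0\prec V(t)\preceq I$. Its diagonal entries are below $\kappa^2$ at $t_0$ and above $\kappa^2$ at $t_J$. By continuity, there is a time $t_\ast\in(t_0,t_J)$ at which the $\lceil d/2\rceil$-th smallest diagonal entry equals $\kappa^2$.

Write $\Sigma,V,N$ for the values at $t_\ast$, and set

$$A=\{i:V_{ii}\le\kappa^2\},\qquad B=\{i:V_{ii}\ge\kappa^2\}.$$

Both sets are deterministic and have at least $d/2$ elements. Let $S$ be the random set of coordinates whose label is not background.

**Lemma 4 (The output is visible).** *There is a map $\mathrm{Out}$ such that, outside an event of negligible probability, $\mathrm{Out}(X[w]+N)=w$ for all $w\in\{\pm1\}^n$ simultaneously.*

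*Proof.* Put $\Delta=X[w]-G$ and $\tilde X=(I+\Sigma)^{-1}(X[w]+N)$. Then

$$\tilde X-X[w]=\xi-V\Delta,\qquad \xi=(I+\Sigma)^{-1}(G+N)-G\sim\mathcal N(0,V).$$

Outside an event of negligible probability, all of the following hold:

- $|S|\le6n^2$ and $\|G\|_\infty\le n$;
- $|\xi_i|\le n\kappa$ for all $i\in A$;
- every label $\mathrm{out}_j$ occurs in $A$.

The spike values lie in $[0,5n]$, so $\|\Delta\|\le15n^2$. Since $V^2\preceq V$, we have $|(V\Delta)_i|\le\sqrt{V_{ii}}\,\|\Delta\|$. For $i\in A$ this gives

$$|\tilde X_i-X[w]_i|\le\kappa(n+15n^2)<\eta.$$

To recover $w_j$, take the first $i\in A$ with $\tilde X_i\in(c_j-\frac12,c_j+\frac32)$. Its label is $\mathrm{out}_j$. The points $c_j+u/K\pm\eta$ are spaced $2\eta$ apart, so rounding $\tilde X_i$ to the nearest one reveals $w_j$. ∎

**Lemma 5 (The seed is hidden).** *Let $\sigma^\ast$ be uniform on $\{\pm1\}^n$ and independent of everything else. The laws of $X[F(\sigma^\ast)]+N$ and $X[F(\sigma)]+N$ are within $O(n^{-2})$ in TV.*

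*Proof.* For $S'\subseteq[d]$, put $v_i(S')=\mathrm{Var}(G_i\mid G+N,\,G_{S'})$. Conditioning on $G_{S'}$ subtracts from $V$ a positive semidefinite matrix that has rank at most $|S'|$ and is at most $I$. Hence

$$\sum_i\big(V_{ii}-v_i(S')\big)\le|S'|.$$

In particular, at most $2|S'|/\kappa^2$ indices $i\in B$ have $v_i(S')<\kappa^2/2$.

Call $i\in S$ *hidden* if $v_i(S\setminus\{i\})\ge\kappa^2/2$. Each index belongs to $S$ independently with probability $\rho=3n^2/d$. Therefore

$$\sum_{i\in B}\Pr(i\in S,\ i\text{ not hidden})=\frac{\rho}{1-\rho}\sum_{i\in B}\Pr\Big(i\notin S,\ v_i(S)<\frac{\kappa^2}2\Big)\le\frac{4\rho\,\mathbb E|S|}{\kappa^2}=36n^{-3}.$$

For each $j$, a label $(j,\pm)$ occurs in $B$ with probability at least $1-e^{-n}$. So, with probability $1-O(n^{-3})$, every $j$ has a hidden coordinate with label $(j,\pm)$. Let $i_j$ be the first one. This event and the indices $i_j$ do not depend on the signs of the labels.

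On this event, flip the sign at $i_j$ whenever $\sigma_j\ne\sigma^\ast_j$. Because $\sigma^\ast$ is uniform, the resulting signs are again independent and uniform. Their seed is $\sigma^\ast$. Thus, conditionally on the unsigned labels, the flips turn $X[F(\sigma^\ast)]$ into an exact sample of the data.

It remains to bound the effect of the flips. Condition on the labels, on $U$ and on $\sigma^\ast$. Before and after the flips, the noisy vector is Gaussian with covariance $\Gamma=\Sigma+I_{S^c}$, where $I_{S^c}$ is the coordinate projection onto the complement of $S$.

For $i\in S$, given $G_{S\setminus\{i\}}$, the vector $G+N$ is a known shift of $G_ie_i+\mathcal N(0,\Gamma)$. The Gaussian posterior formula gives

$$1+(\Gamma^{-1})_{ii}=1/v_i(S\setminus\{i\}).$$

So $\|\Gamma^{-1/2}e_i\|\le\sqrt2/\kappa$ for hidden $i$. The flips move the mean by a vector $u$ with at most $n$ nonzero entries, each of size $2a$ and at a hidden index. The TV distance between the two Gaussians is at most

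$$\tfrac12\|\Gamma^{-1/2}u\|\le\sqrt2\,na/\kappa=\sqrt2\,n^{-2}.\qquad∎$$

### C.1 Proof of Theorem 1(ii)

Let $\mathbb P$ and $\hat{\mathbb P}$ be the laws of the diffusion and of the sampler. If $t_\ast$ lies strictly inside a step, split that step at $t_\ast$ and use the same $\hat x_k$ in both parts. The kernels (2) compose, so the sampler's law on the original grid is unchanged. Under both laws, $Z_{t_\ast}$ given the grid states follows the same Gaussian bridge between its two neighbours. Adding this state therefore leaves the TV distance unchanged.

Let $H$ denote the states at times $t\ge t_\ast$. Let $\mathrm{Seed}(z)$ be the seed of the labels read from the positions of the coordinates of $z$ among the cuts. Consider the event

$$\mathcal A=\big\{F(\mathrm{Seed}(Z_{t_0}))=\mathrm{Out}(Z_{t_\ast})\big\}.$$

Outside an event of negligible probability, $\|G\|_\infty\le n$ and $\|N_{t_0}\|_\infty\le n^{-28}<a$. Then $\mathrm{Seed}(Z_{t_0})=\sigma$. By Lemma 4, $\mathbb P(\mathcal A^c)$ is negligible.

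For any history $H$, let $g(H)$ be the probability of $\mathcal A$ when the sampler's rule is run from $H$.

The inverter receives $w=F(\sigma^\ast)$. It draws $X[w]$ and adds the noise process to obtain a history $\tilde H$. It runs the sampler from $\tilde H$ and returns $\mathrm{Seed}(Z_{t_0})$. Let $\delta$ be its success probability. Lemma 4 shows that $\mathbb Eg(\tilde H)\le\delta+\epsilon$ with $\epsilon$ negligible.

The noise increments after $t_\ast$ are independent of the state at $t_\ast$. Lemma 5 thus bounds the TV distance between the law of $\tilde H$ and the $\mathbb P$-law of $H$ by $O(n^{-2})$. By Markov's inequality,

$$\mathbb P\big(g(H)>n^{-2}\big)\le n^2\delta+O(n^{-2}).$$

The event $\mathcal A\cap\{g(H)\le n^{-2}\}$ therefore has $\mathbb P$-probability at least $1-n^2\delta-O(n^{-2})$. Its $\hat{\mathbb P}$-probability is at most $n^{-2}$, by the definition of $g$. Hence

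$$1-1/n\ \ge\ \mathrm{TV}(\mathbb P,\hat{\mathbb P})\ \ge\ 1-n^2\delta-O(n^{-2}),$$

and $\delta\ge n^{-3}/2$. By Lemma 8, a circuit of size $\mathrm{poly}(s,d)$ succeeds with probability at least $n^{-4}$. ∎

### C.2 Proof of Corollary 1

Let $\varepsilon(t)^2=\mathbb E\|\hat x_t(Z_t)-D(t,Z_t)\|^2$, so that $\mathcal L=\int\varepsilon(t)^2/(2t^2)\,\mathrm dt$. Put $h=(n^{-34}-n^{-58})/J$, where $J$ is a sufficiently large polynomial in $n$. Use the grid $t_k=u+kh$ with $u\in(n^{-58}-h,n^{-58}]$.

The average over $u$ of $\sum_{k=1}^Jh\,\varepsilon(t_k)^2/(2t_k^2)$ equals $\mathcal L$. Fix a value of $u$ for which the sum is at most $\mathcal L$, and start the sampler from the exact law of $Z_{t_J}$. Lemma 6 gives

$$\mathrm{KL}(\mathbb P|\hat{\mathbb P})\le(1+o(1))\mathcal L+o(1).$$

This sampler has polynomial size, so its error exceeds $1-1/n$ by Theorem 1. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ gives $\mathrm{KL}(\mathbb P|\hat{\mathbb P})\ge\log(n/2)$, and the claim follows. ∎

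## D. Proof of Theorem 2

**(i)** On $[\kappa^2,n^6]$, the diffusion of $X$ is within $a\sqrt n/(2\kappa)\le n^{-2}$ in TV of the diffusion of $(0,X'')$. The latter has independent coordinates. Apply Lemma 7 to each coordinate with error $n^{-3}$. Starting from $\mathcal N(0,n^6I)$ adds $O(n^{-2})$, since the initial KL divergence is at most $\mathbb E\|X\|^2/(2n^6)\le n^{-5}$.

At time $\kappa^2$, round each coordinate of the second block to the nearest point $u/K\pm\eta$. Since $\eta/\kappa=n^3/4$, this recovers $X''$ and $W$ except with negligible probability. Set $\hat x=(aF(W),X'')$ and take one last step to $t_0$. This step is exact whenever $\hat x=X$. The total error is $O(n^{-2})$.

**(ii) and (iii)** Write $Y=(Y',Y'')$. We first show that, for every $0\le T\le n^{-34}$,

$$\pi_\star\big(F(W)=\mathrm{sign}\,Y'\big)=1-O(n^{-2}).\tag{10}$$

Divide the line into $2K$ intervals of equal Gaussian mass, with conditional means $m_1<\dots<m_{2K}$. Group them into consecutive pairs. Let $u(y)\in\{0,\dots,K-1\}$ index the pair containing $y$, and let $b(y)$ be $-1$ on the lower member of a pair and $+1$ on the upper one.

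The monotone map from $\gamma$ to the law of $X_i''$ is $u(y)/K+\eta b(y)$. It maximizes $\mathbb E X_i''Y_i''$. For $\zeta\sim\gamma$,

$$\mathbb E[b(\zeta)\zeta]=\frac1{2K}\sum_{k=1}^K(m_{2k}-m_{2k-1})\le\frac{m_{2K}-m_1}{2K}\le\frac{\sqrt{2\log 2K}}K .$$

Define a competing coupling by $W=F^{-1}(\mathrm{sign}\,Y')$ and $U_i=u(Y''_i)$. It has the correct marginals, and its $W$ is independent of $Y''$. Its value in (3) is

$$a\,\mathbb E\|Y'\|_1+\frac nK\,\mathbb E[u(\zeta)\zeta]-Tn\log2K.$$

Put $\Lambda=\sum_i\mathbb E_{\pi_\star}\big[|Y'_i|\,\mathbf 1\{F(W)_i\ne\mathrm{sign}\,Y_i'\}\big]$. The value of $\pi_\star$ is at most

$$a\,\mathbb E\|Y'\|_1-2a\Lambda+\frac nK\,\mathbb E[u(\zeta)\zeta]+n\eta\,\mathbb E[b(\zeta)\zeta].$$

Optimality gives $2a\Lambda\le n\eta\sqrt{2\log2K}/K+Tn\log2K$, so $\Lambda=O(n^{-6}\log n)$. The probability of any sign mismatch is at most $n\Pr(|\zeta|\le n^{-3})+n^3\Lambda=O(n^{-2})$. This proves (10).

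Now let $T>0$. Outside an event of negligible probability,

$$\|Z_{t_0}-X\|_\infty\le\frac{t_0}T(n+1)+n\sqrt{t_0}<\eta.$$

Rounding the second block of $Z_{t_0}$ then returns a string $\hat W$ equal to $W$. By (10), the event $F(\hat W)=\mathrm{sign}\,Z_T'$ has probability $1-O(n^{-2})$ under the bridge. It thus has probability at least $1/n-O(n^{-2})$ under the sampler.

Given a uniform challenge $v$, draw $Z_T\sim\gamma_{2n}$ conditioned on $\mathrm{sign}\,Z'_T=v$, run the sampler, and return $\hat W$. Together with Lemma 8, this proves (ii).

For (iii), draw $Y$ in the same way, apply the given circuit, and round the second block of its output. By (10) with $T=0$, the result is $F^{-1}(v)$ with probability at least $1/n-O(n^{-2})$. ∎

## E. Auxiliary Results

The next lemma is a simple form of the Girsanov and martingale estimates of Chen et al. (2023a) and Benton et al. (2024).

**Lemma 6 (Discretization).** *Let $\mathbb P$ be a Markov mixture of Brownian bridges on $[0,T]$, with $X=Z_0$ square integrable and denoiser $D$. Take a Markov sampler on a uniform grid of mesh $h$ with $t_J=T$, started from the true law of $Z_T$. Put $\varepsilon_k^2=\mathbb E_{\mathbb P}\|\hat x_k-D(t_k,Z_{t_k})\|^2$. Then*

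$$\mathrm{KL}(\mathbb P|\hat{\mathbb P})\le\frac{h\,\mathbb E\|X\|^2}{2t_0^2}+\sum_{k=1}^J\frac{h\,\varepsilon_k^2}{2t_kt_{k-1}} .$$

*Proof.* By the Markov property, $D_t=D(t,Z_t)$ is a martingale in reverse time. The reversed process has drift $(D_t-Z_t)/t$ and unit diffusion. On step $k$, the sampler is the exact solution of the same equation with $\hat x_k$ in place of $D_t$. Girsanov's theorem and data processing give

$$\mathrm{KL}(\mathbb P|\hat{\mathbb P})\le\frac12\sum_k\int_{t_{k-1}}^{t_k}\frac{\mathbb E\|D_t-\hat x_k\|^2}{t^2}\,\mathrm dt .$$

By orthogonality of martingale increments, the numerator is at most $\mathbb E\|D_{t_{k-1}}-D_{t_k}\|^2+\varepsilon_k^2$. The first terms sum to at most $\mathbb E\|X\|^2$. ∎

**Lemma 7 (Scalar processes).** *In Lemma 6, let the dimension be one and let $t_0\le T/2$. Suppose that $T$, $1/t_0$, $\mathbb EX^4$, $\mathbb EZ_T^2$ and $1/\delta$ are polynomially bounded in $n$. For every sufficiently large polynomial $J$, there is a Markov sampler of polynomial size and error at most $\delta$. Changing the initial law adds at most the TV distance between the two initial laws.*

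*Proof.* Take $\hat x_J=0$, so that $\varepsilon_J^2\le\mathbb EX^2$. For large polynomial $J$, this term and the first term in Lemma 6 total at most $\delta^2$.

Let $k<J$. The Brownian bridge noise gives $Z_{t_k}$ a density bounded by $\varrho=(T/(t_0h))^{1/2}$. The conditional laws of $X$ given $Z_{t_k}=z$ form an exponential family with parameter $z/t_k$, so $D(t_k,\cdot)$ is nondecreasing. Clip it to $[-L,L]$, tabulate it with mesh $\tau$ on $[-L',L']$, and use the value $0$ outside. Jensen's inequality, Markov's inequality and monotonicity bound the three resulting errors:

$$\varepsilon_k^2=O\Big(\frac{\mathbb EX^4}{L^2}+\frac{L^2\,\mathbb EZ_{t_k}^2}{L'^2}+L^2\tau\varrho\Big).$$

Choose $L$, then $L'$, then $1/\tau$ polynomially large, and store the values with $n$ fractional bits. The remaining sum in Lemma 6 is then at most $\delta^2$, and Pinsker's inequality gives error at most $\delta$. The last assertion is data processing. ∎

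**Lemma 8 (Finite precision).** *The inverters built from samplers in Appendices C.1 and D can be implemented by deterministic circuits of size $\mathrm{poly}(s,n)$, with negligible loss in success probability.*

*Proof.* Apart from calling the sampler's circuits, each inverter draws labels and Gaussian vectors, performs $O(s)$ affine updates, and reads the last state to finite precision. The matrices in these updates have norm $2^{O(s)}$. Store them, and draw all random variables, to accuracy $2^{-q}$. While the circuits' inputs agree with those of the exact run, the accumulated error is at most $2^{\mathrm{poly}(s,n)-q}$, outside a Gaussian tail event of negligible probability.

In the exact run, the top state is Gaussian with covariance at least $2^{-s}I$, conditionally on $X[w]$ in the case of Appendix C.1. Given the previous grid states, and $X[w]$ where it is used, each later grid state is Gaussian with covariance

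$$\big(\Sigma_{t_{k-1}}^{-1}+(\Sigma_{t_k}-\Sigma_{t_{k-1}})^{-1}\big)^{-1}\succeq2^{-s-1}I .$$

This includes the step split at $t_\ast$, because the covariance in (2) does not depend on $x$. For a large enough $q=\mathrm{poly}(s,n)$, the probability that some coordinate falls within the accumulated error of a rounding boundary is therefore negligible. Otherwise the two runs return the same answer. Finally, fix the random bits by averaging. ∎
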